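# On standardness: how much the boundary determines about the standardness constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standardness constant of a compact set $S\subset\mathbb R^d$ is the least fraction of a small ball centred in $S$ that lies in $S$. Cholaquidis, Moreno and Pateiro-López state that it equals the boundary constant, obtained by using only balls centred on $\partial S$. We show that this fails in every dimension, and we find the order of the worst failure. For fixed $\ell\in(0,1/2]$, the least standardness constant of a compact set with boundary constant at least $\ell$ is of order $(\log d)^{-\log_2(1/\ell)}$ as $d\to\infty$. The previously known lower bound was $2^{-d}\ell$. The two constants do agree when the boundary is locally the graph of a continuous function. We also show that, among sets of volume one with boundary constant $1/2$, the standardness constant cannot be consistently estimated from a uniform sample. The best attainable error factor is of order $\sqrt{\log d}$, and it is attained by ignoring the data.

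## 1 Introduction

Rates of convergence in set estimation usually require that the unknown set be nowhere too thin. The customary way to express this is standardness: every small ball centred in the set has a fixed fraction of its volume in the set. The best such fraction enters both the error bounds and the tuning parameters of the usual estimators.

Let $\mu$ be the Lebesgue measure and $\mathrm B(x,r)$ the closed ball with centre $x$ and radius $r$. For a closed set $F\subset\mathbb R^d$, put
$$D_F(x,r)=\frac{\mu(F\cap \mathrm B(x,r))}{\mu(\mathrm B(x,r))}.$$
The *standardness constant* and the *boundary constant* of a non-empty compact set $S$ are
$$\Upsilon(S)=\liminf_{r\to0}\min_{x\in S}D_S(x,r),\qquad \mathcal L(S)=\liminf_{r\to0}\min_{y\in\partial S}D_S(y,r).\tag{1}$$
The second is easier to read from the shape of $S$. It equals $1/2$ for a smooth boundary, and for a convex polygon it equals the smallest angle divided by $2\pi$.

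Cholaquidis, Moreno and Pateiro-López [4, Proposition 1 and Corollary 1] state that, when the second lower limit in (1) is a positive limit, the first is also a limit and $\Upsilon(S)=\mathcal L(S)$. The first part of their proof gives $\Upsilon(S)\ge2^{-d}\mathcal L(S)$. We show that the equality is false, and that the truth is far from both of these statements. Writing
$$\Phi_d(\ell)=\inf\{\Upsilon(S):\ S\subset\mathbb R^d\text{ compact and non-empty},\ \mathcal L(S)\ge\ell\},\qquad 0<\ell\le1/2,$$
we prove that, up to factors depending only on $\ell$,
$$\Phi_d(\ell)\asymp(\log d)^{-\log_2(1/\ell)},\qquad d\ge3.$$
In particular, a set whose boundary constant is that of a ball can have standardness constant of order $1/\log d$, and no smaller.

The existence of the first limit in (1) is the hypothesis under which [4] proves the consistency of a plug-in estimator. We prove that, if only the second limit is assumed to exist and equal $1/2$, then no estimator is consistent.

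Section 2 fixes notation and reviews earlier work. Section 3 gives a counterexample in every dimension and a condition under which the two constants agree. Section 4 contains the main theorem, and Section 5 its statistical consequence. Section 6 lists what remains open. The proofs are in the Appendixes.

## 2 Background and related work

### 2.1 Some notation

We write $|x|$ for the Euclidean norm, $s_+=\max(s,0)$, and $\mathrm B(F,s)$ for the closed $s$-parallel set of $F$. The symbol $\log$ denotes the natural logarithm. The letter $C$ denotes absolute constants and $C(\ell)$ constants that depend only on $\ell$; both may change from line to line.

Always $\Upsilon(S)\le\mathcal L(S)\le1/2$, since $S$ has a supporting hyperplane. Both constants are invariant under translations and dilations. If $\nu_S$ is the uniform distribution on $S$, the constant $\Upsilon(S,\nu_S)$ of [4] equals $\Upsilon(S)/\mu(S)$. For $\nu_S$, condition (H1) of [4] reads:

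**(H1)** $\min_{x\in S}D_S(x,r)$ has a positive limit as $r\to0$.

### 2.2 Density conditions at the boundary

In the theory of function spaces, standardness with respect to $\mu$ is called interior thickness. It is well known that it suffices to check it at the boundary; see [1, Lemma 2.2] and the proof of Proposition 1 in [4]. Indeed, if $x\in S$, then $\mathrm B(x,r)$ contains a ball of radius $r/2$ that either lies in $S$ or is centred on $\partial S$. This argument loses the factor $2^{-d}$. We know of no earlier valid bound whose loss is less than exponential in $d$.

Sets for which $D_S(\cdot,r)$ is constant along the boundary are studied in [2, 14]. The link between ball densities and the heat equation, which we use in Lemma 4.2, appears in [14].

### 2.3 Standardness in set estimation

The condition was brought into set estimation in [5]. If $\delta$ is a valid standardness bound for the sampling distribution, the Devroye–Wise estimator [7] is used with a radius proportional to $(\log n/(n\delta))^{1/d}$; see [6]. Plug-in estimators of the constant are studied in [10] and [4].

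Impossibility results for the estimation of functionals have a long history; see [13, 9, 11]. For functionals of a support, see [3] on the reach and [4] on standardness itself. The diagonal argument in the proof of Theorem 5.1 belongs to this tradition. The new ingredient there is the family of sets, which gives the exact error factor.

## 3 The standardness constant and the boundary

We first reduce the study of $\Phi_d$ to a problem with no passage to the limit.

**Definition 3.1.** Let $0<\ell\le1/2$. A closed set $F\subset\mathbb R^d$, possibly unbounded, is *$\ell$-thick* if $D_F(y,r)\ge\ell$ for all $y\in\partial F$ and all $r>0$. We denote by $\mathcal S_d(\ell)$ the class of compact sets $S\subset\mathbb R^d$ with $\mu(S)=1$ and $\lim_{r\to0}\min_{y\in\partial S}D_S(y,r)=\ell$.

The uniform distribution on any member of $\mathcal S_d(\ell)$ satisfies the hypotheses of [4, Proposition 1].

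**Lemma 3.2.** *Let $d\ge1$ and $0<\ell\le1/2$.*

*(a) If $F$ is $\ell$-thick, then $\Phi_d(\ell)\le D_F(x,r)$ for all $x\in F$ and $r>0$.*

*(b) There are $\ell_k\uparrow\ell$, $\ell_k$-thick sets $F_k$, points $x_k\in F_k$ and radii $r_k$ such that $\limsup_kD_{F_k}(x_k,r_k)\le\Phi_d(\ell)$.*

*(c) If $d\ge2$ or $\ell=1/2$, there is $S\in\mathcal S_d(\ell)$ with $\Upsilon(S)=\Phi_d(\ell)$ and $\limsup_{r\to0}\min_{x\in S}D_S(x,r)=\ell$.*

**Proposition 3.3.** *For all $d\ge1$ and $0<\ell\le1/2$,*
$$\Phi_d(\ell)\ge\frac{\ell}{(1+\ell^{1/d})^d},$$
*with equality when $d=1$. Moreover, $\Phi_d(1/2)<1/2$ for every $d\ge1$.*

Combining this with Lemma 3.2(c) gives the counterexample.

**Corollary 3.4.** *In every dimension there is $S\in\mathcal S_d(1/2)$ that does not satisfy (H1) and has $\Upsilon(S)<1/2$. For $d=1$ one can take $\Upsilon(S)=1/3$.*

**Remark 1.** Corollary 3.4 contradicts Proposition 1 and Corollary 1 of [4]. The proof there takes minimizers $x_n\to x^*\in\partial S$ at radii $r_n\to0$, and replaces $\mathrm B(x_n,r_n)$ by $\mathrm B(x^*,r_n)$. However, $|x_n-x^*|$ need not be $o(r_n)$. The conclusion that $S$ is standard remains correct. Results of [4] that assume (H1) directly are not contradicted.

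The equality does hold for a large class of sets, which includes all the supports in the simulations of [4].

**Proposition 3.5.** *Suppose that near each boundary point, in suitable orthonormal coordinates, the compact set $S$ is the subgraph of a continuous function. Then $\min_SD_S(\cdot,r)=\min_{\partial S}D_S(\cdot,r)$ for all small $r$.*

## 4 The sharp dependence on the dimension

**Theorem 4.1.** *For all $0<\ell\le1/2$ and $d\ge3$,*
$$\ell^{\,C}\,(\log d)^{-\log_2(1/\ell)}\ \le\ \Phi_d(\ell)\ \le\ C(\ell)\,(\log d)^{-\log_2(1/\ell)}.$$
*In particular, $\Phi_d(1/2)\asymp1/\log d$.*

The lower bound starts from the fact that nothing is lost in passing from the boundary to the interior if balls are replaced by Gaussian kernels.

**Lemma 4.2.** *Let $F$ be $\ell$-thick and let $W$ be a standard Brownian motion in $\mathbb R^d$. Then $\mathbb P(x+W_t\in F)\ge\ell$ for all $x\in F$ and $t>0$.*

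Here is an outline of how the exponent arises. Most of the volume of $\mathrm B(0,\sqrt d)$ lies where the depth $d-|x|^2$ is of order one. A Gaussian step that increases $|x|^2$ by $t$ on average has fluctuations of order $\sqrt t$. One step therefore leads from depth $K$ to depth about $\sqrt K$, and by Lemma 4.2 it costs a factor $\ell$. About $\log_2\log d$ steps lead from depth $d$ to depth one, and
$$\ell^{\log_2\log d}=(\log d)^{-\log_2(1/\ell)}.$$

For the upper bound we construct a set in which every step has this cost. We remove about $\log_2\log d$ generations of slots from nested shells around the sphere of radius $\sqrt d$. Each generation takes a fraction close to $1-\ell$ of what the previous ones left. A ball centred on the boundary is affected, essentially, by only one generation, whereas $\mathrm B(0,\sqrt d)$ is affected by all of them.

**Remark 2.** Suppose that the Devroye–Wise radius of Section 2.3 is computed from a boundary constant $\ell$. To make it valid for the standardness constant, it suffices to multiply it by $(\ell/\Phi_d(\ell))^{1/d}$. The classical argument bounds this factor by $2$. For fixed $\ell$, Theorem 4.1 shows that it is $1+O(\log\log d/d)$.

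## 5 Non-estimability

Let $X_1,X_2,\dots$ be independent and uniform on $S\in\mathcal S_d(\ell)$. Since $\mu(S)=1$, the constant to be estimated is $\Upsilon(S)$, and we know in advance that it lies in $[\Phi_d(\ell),\ell]$. In the worst case, the sample adds nothing to this knowledge.

**Theorem 5.1.** *Assume that $d\ge2$ or $\ell=1/2$, and that $\Phi_d(\ell)<\ell$. Put $a^*=(\ell/\Phi_d(\ell))^{1/2}$.*

*(a) For every sequence of estimators $T_n=T_n(X_1,\dots,X_n)$ and every $a\in[1,a^*)$, there is a fixed $S\in\mathcal S_d(\ell)$ such that*
$$\limsup_{n\to\infty}\mathbb P\big(T_n\notin[\Upsilon(S)/a,\ a\Upsilon(S)]\big)\ge1/2.$$
*The constant estimator $(\ell\,\Phi_d(\ell))^{1/2}$ lies in $[\Upsilon(S)/a^*,a^*\Upsilon(S)]$ for all $S\in\mathcal S_d(\ell)$.*

*(b) No sequence of tests decides consistently, for all $S\in\mathcal S_d(\ell)$, whether (H1) holds.*

For $\ell=1/2$ the hypotheses hold in every dimension, and $a^*\asymp\sqrt{\log d}$ for $d\ge3$. For each fixed $\ell<1/2$ they hold in all large dimensions.

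## 6 Concluding remarks

For a fixed boundary constant, the standardness constant can be smaller by a power of $\log d$, and by no more. The loss disappears for boundaries that are locally continuous graphs. Without some such assumption, knowing the boundary constant is not enough for consistent estimation.

We have not optimized the constants in Theorem 4.1. They are large, and in low dimensions Proposition 3.3 gives the better lower bound. The exact value of $\Phi_d(\ell)$ for $d\ge2$ remains open, as does its order when $\ell\to0$ together with $1/d$.

## Appendix A. Proofs of the results in Sections 3 and 5

**Proof of Lemma 3.2.**

*Step 1: localization.* Let $E$ be closed, $x\in E$, $r>0$ and $\ell'\le1/2$. Assume that $D_E(y,\rho)\ge\ell'$ for all $y\in\partial E$ and $\rho\le2r$. We claim that, for every $\eta>0$, there is an $\ell'$-thick set $F$ that is a union of closed balls of a common radius and satisfies
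$$x\in F,\qquad F^c\subset\mathrm B(x,r),\qquad D_F(x,r)\le D_E(x,r)+\eta.\tag{2}$$

Put $E'=E\cup\{z:|z-x|\ge r\}$, and let $y\in\partial E'$. If $|y-x|=r$, then $E'$ contains a half-space with $y$ on its boundary. Otherwise $y\in\partial E$. In that case $D_{E'}(y,\rho)\ge\ell'$ for $\rho\le2r$, and $D_{E'}(y,\rho)\ge1-2^{-d}$ for $\rho>2r$. So $E'$ is $\ell'$-thick.

Let $F=\mathrm B(E',s)$. If $y'\in\partial F$ and $y\in\partial E'$ is a nearest point of $E'$, then $E'+(y'-y)\subset F$. Hence $D_F(y',\rho)\ge D_{E'}(y,\rho)\ge\ell'$ for all $\rho$. Finally, (2) holds for small $s$ because $E'$ is closed.

To prove (b), choose compact sets $E_k$ with $\mathcal L(E_k)\ge\ell$ and $\Upsilon(E_k)<\Phi_d(\ell)+1/k$. There are arbitrarily small radii $r$, and points $x\in E_k$, with $D_{E_k}(x,r)<\Phi_d(\ell)+1/k$. Apply the claim with such a radius, $\ell'=\ell k/(k+1)$ and $\eta=1/k$.

*Step 2: a convex base.* If $d=1$ or $\ell=1/2$, let $Q$ be a ball and $\theta=1/2$. Otherwise let $\theta=\ell$, and let $Q$ be the convex hull of a ball and a point at which the normalized solid angle is $\ell$. By convexity, $\min(D_Q(x,r),\theta)$ increases to $\theta$ as $r\downarrow0$, for each $x\in Q$. By Dini's theorem the convergence is uniform. Therefore $\min_QD_Q(\cdot,r)$ and $\min_{\partial Q}D_Q(\cdot,r)$ both tend to $\theta$.

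The case of a ball also shows that the sets $F$ of Step 1 satisfy
$$\liminf_{\rho\to0}\ \inf_{x\in F}D_F(x,\rho)\ge1/2.\tag{3}$$

*Step 3: gluing.* Assume that $\mathrm B(0,2)\subset Q$. Let $(F_k,x_k,r_k)$ be given by Step 1, with $F_k$ being $\ell_k$-thick and $\ell_k\to\ell$. After translations and dilations we may assume that $x_k=2^{-k}e_1$, $r_1\le1/16$ and $r_{k+1}\le r_k/16$. Subject to this, the radii can be chosen freely. Put
$$S_m=Q\cap F_1\cap\dots\cap F_m,\qquad S_\infty=\bigcap_mS_m.$$

The ball $\mathrm B(x_j,r_j)$ is at distance at least $2^{-j-2}$ from the origin and from every other $\mathrm B(x_k,r_k)$. So, if $y\in\mathrm B(x_k,r_k)$, the holes $F_j^c$ with $j\ne k$ occupy a fraction at most
$$\sum_{j:\,2^{-j}\le4\rho}(16^{-j}/\rho)^d\le2(4^4\rho^3)^d$$
of $\mathrm B(y,\rho)$. The same bound holds for $y=0$ and all the holes together.

Now $\partial S_\infty\subset\partial Q\cup\{0\}\cup\bigcup_k\partial F_k$. Use $\ell_k$-thickness for large $k$, and (3) for the finitely many other $k$. This gives $\mathcal L(S_\infty)\ge\ell$. If $\theta=\ell$, the points of $\partial Q$ show that $\min_{\partial S_\infty}D_{S_\infty}(\cdot,\rho)\to\ell$. Since $x_k\in S_\infty$ and $r_k\to0$, we also have
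$$\Upsilon(S_\infty)\le\liminf_kD_{F_k}(x_k,r_k).\tag{4}$$
For finite $m$, a sufficiently small ball meets at most one of $Q^c,F_1^c,\dots,F_m^c$. Hence, by Step 2,
$$\lim_{\rho\to0}\min_{S_m}D_{S_m}(\cdot,\rho)=\lim_{\rho\to0}\min_{\partial S_m}D_{S_m}(\cdot,\rho)=\theta.\tag{5}$$

To prove (a), apply Step 1 to the given set with $\ell'=\ell$ and $\eta=1/k$, glue the resulting sets, and use (4).

To prove (c), glue the sets from (b). Here $\theta=\ell$, and (4) gives $\Upsilon(S_\infty)=\Phi_d(\ell)$. Once $r_1,\dots,r_m$ are fixed, use (5) to choose $\rho_m<1/m$ with $\min_{S_m}D_{S_m}(\cdot,\rho_m)\ge\ell-1/m$. Then take $r_{m+1}$ so small that $2(r_{m+1}/\rho_m)^d\le1/m$. It follows that $\min_{S_\infty}D_{S_\infty}(\cdot,\rho_m)\ge\ell-2/m$. Dilating $S_\infty$ to volume one finishes the proof. ∎

**Proof of Proposition 3.3.** Let $F$ be $\ell$-thick, $x\in F$, and $t=\min(1,\operatorname{dist}(x,\partial F)/r)$. The set $F$ contains $\mathrm B(x,tr)$. If $t<1$, then $\mathrm B(x,r)$ contains a ball of radius $(1-t)r$ centred on $\partial F$. Hence
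$$D_F(x,r)\ge\max\{t^d,\ \ell(1-t)^d\}\ge\ell\,(1+\ell^{1/d})^{-d}.\tag{6}$$
The lower bound follows from Lemma 3.2(b).

For $d=1$, put $t=\ell/(1+\ell)\le1/3$ and $F=\mathbb R\setminus\{t<|x|<1\}$. Clearly $D_F(\pm1,\rho)\ge1/2$. At the points $\pm t$ the density is at least:

- $1/2$, for $\rho\le2t$;
- $t/\rho\ge\ell$, for $2t\le\rho\le1-t$;
- $1/2-(1-3t)/(2\rho)\ge\ell$, for $\rho\ge1-t$.

So $F$ is $\ell$-thick, and $D_F(0,1)=t$. Lemma 3.2(a) gives the equality.

For the last assertion, let $F=\{x\in\mathbb R^d:\cos x_1\ge0\}$. Reflection in any of its boundary hyperplanes exchanges $F$ and $F^c$ up to a null set, so $F$ is $1/2$-thick. We use the representation in law
$$W_t=\sqrt t\,\Gamma Z,\tag{7}$$
where $Z$ is uniform on $\mathrm B(0,1)$ and $\Gamma^2$ is an independent $\chi^2_{d+2}$ variable. It holds because $Z$ is the projection of a uniform point of the unit sphere of $\mathbb R^{d+2}$.

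Suppose that $D_F(0,r)\ge1/2$ for all $r$. Since $D_F(0,r)=1$ for $r\le1$, we get
$$\mathbb P(W_t\in F)-\tfrac12\ge\tfrac12\,\mathbb P(\Gamma\le t^{-1/2}),$$
and the right-hand side is of order $t^{-(d+2)/2}$ as $t\to\infty$. But the Fourier series of the indicator of $F$ shows that the left-hand side is $O(e^{-t/2})$. So $D_F(0,r)<1/2$ for some $r$, and Lemma 3.2(a) applies. ∎

**Proof of Proposition 3.5.** Let $z\in\partial S$, and suppose that $S$ coincides with $\{x_d\le g(x')\}$ in a neighbourhood $V$ of $z$. By continuity, there are a neighbourhood $U$ of $z$ and $r_z>0$ such that, for $x\in S\cap U$ and $y=(x',g(x'))\in\partial S$, both $\mathrm B(x,r_z)$ and $\mathrm B(y,r_z)$ lie in $V$. For $r\le r_z$, translation by $x-y$ maps $S\cap\mathrm B(y,r)$ into $S\cap\mathrm B(x,r)$. Thus $D_S(x,r)\ge D_S(y,r)$.

Finitely many such open sets $U$ cover $\partial S$. The rest of $S$ is at positive distance from $\partial S$, so there $D_S(\cdot,r)=1$ for small $r$. ∎

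**Proof of Theorem 5.1.** The assertion on the constant estimator follows from $\Phi_d(\ell)\le\Upsilon(S)\le\ell$.

For the rest, use the construction in the proof of Lemma 3.2(c), and let $S_m^*$, $m\le\infty$, be the dilate of $S_m$ with volume one. All these sets belong to $\mathcal S_d(\ell)$. For finite $m$, (5) shows that $S_m^*$ satisfies (H1) and $\Upsilon(S_m^*)=\ell$. The set $S_\infty^*$ violates (H1), and $\Upsilon(S_\infty^*)=\Phi_d(\ell)$.

Suppose that (a) fails for some $T_n$ and $a$. Once $r_1,\dots,r_m$ are fixed, we can then choose $n_m\ge m$ with $\mathbb P_{S_m^*}(T_{n_m}\ge\ell/a)\ge1/2$. We have $\mu(S_m\setminus S_\infty)\le2\mu(\mathrm B(0,r_{m+1}))$, and dilations act continuously on $L^1$. So we may also take $r_{m+1}$ so small that, whatever the later radii, the uniform laws on $S_m^*$ and $S_\infty^*$ are within total variation distance $1/(mn_m)$. Then
$$\mathbb P_{S_\infty^*}(T_{n_m}\ge\ell/a)\ge1/2-1/m\quad\text{for all }m.$$
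Since $\ell/a>a\Phi_d(\ell)=a\Upsilon(S_\infty^*)$, the set $S_\infty^*$ satisfies the conclusion of (a), a contradiction.

For (b), repeat the argument with the event that the test accepts (H1) in place of $\{T_n\ge\ell/a\}$. ∎

## Appendix B. Proof of the lower bound in Theorem 4.1

**Proof of Lemma 4.2.** For $y\in\partial F$, (7) gives $\mathbb P(y+W_t\in F)=\mathbb E\,D_F(y,\sqrt t\,\Gamma)\ge\ell$. For $x\in F$, let $\sigma$ be the first time at which $x+W$ hits $\partial F$. On $\{\sigma\ge t\}$ we have $x+W_t\in F$. On $\{\sigma<t\}$, the strong Markov property shows that the conditional probability of $x+W_t\in F$ is at least $\ell$. ∎

**Proof of the lower bound.** By Lemma 3.2(b), it suffices to prove that
$$D_F(x,r)\ge\ell^{\,\log_2\log d+C}$$
whenever $F$ is $\ell$-thick and $x\in F$. Put $\lambda=\log(1/\ell)\ge\log2$ and $K_*=4000\lambda$. If $d<2K_*$, then (6) gives $D_F(x,r)\ge2^{-d}\ell\ge\ell^C$, which is enough.

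Assume now that $d\ge2K_*$, and normalize so that $x=0$ and $r^2=d+K_*$. Let $\phi(s)$ be the proportion of the sphere $\{|z|^2=s\}$ that lies in $F$, so that $\phi(0)=1$.

*Step 1: one Gaussian step.* Let $s\in[0,d]$ and $t,a\in(0,d]$. Let $\Theta$ be uniform on the unit sphere and $G$ an independent standard Gaussian vector. Put
$$Y=\sqrt s\,\Theta+\sqrt{t/d}\,G,\qquad N=\langle G,\Theta\rangle,\qquad \mathcal E=\big\{|N|\le\sqrt{2a},\ \big||G|^2-d\big|\le4\sqrt{ad}\big\}.$$
By [12, Lemma 1], each of the events $|G|^2\ge d+2\sqrt{ad}+2a$ and $|G|^2\le d-2\sqrt{ad}$ has probability at most $e^{-a}$. Hence $\mathbb P(\mathcal E^c\mid\Theta)\le4e^{-a}$. On $\mathcal E$,
$$\big||Y|^2-s-t\big|\le2\sqrt{2at}+4t\sqrt{a/d}\le7\sqrt{at}.\tag{8}$$
The law of $(\Theta,G)$ and the event $\mathcal E$ are invariant under simultaneous rotations. Applying Lemma 4.2 conditionally on $\Theta$, on the event $\sqrt s\,\Theta\in F$, we get
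$$\mathbb E\big[\phi(|Y|^2)\,\mathbb I_{\mathcal E}\big]=\mathbb P(Y\in F,\ \mathcal E)\ge(\ell-4e^{-a})\,\phi(s).\tag{9}$$

*Step 2: iteration.* Let $M(K)=\sup\{\phi(s):(d-K)_+\le s\le d\}$. We claim that, for all $a,K>0$,
$$M(14\sqrt{aK})\ge(\ell-4e^{-a})\,M(K).\tag{10}$$
If $a>d$, this holds because $14\sqrt{aK}\ge\min(K,d)$. Let $a\le d$ and $(d-K)_+\le s\le d$. If $d-s\le14\sqrt{aK}$, then $\phi(s)\le M(14\sqrt{aK})$. Otherwise take $t=d-s-7\sqrt{aK}$. By (8), $0\le d-|Y|^2\le14\sqrt{aK}$ on $\mathcal E$, and (9) proves the claim.

For $j\ge0$, put
$$a_j=\log(2^{j+3}/\ell)\le(j+4)\lambda,\qquad K_j=250(j+5)\lambda\,e^{2^j}.$$
Then $\ell-4e^{-a_j}=\ell(1-2^{-j-1})$, and $14\sqrt{a_jK_j}\le K_{j-1}$ for $j\ge1$. For $m=\lceil\log_2\log d\rceil$ we have $K_m\ge d$, so $M(K_m)=1$. By (10),
$$M(K_0)\ge\ell^m\prod_{j=1}^m(1-2^{-j-1})\ge\ell^m/2.$$

*Step 3: from a sphere to the ball.* Choose $s\in[d-K_0,d]$ with $\phi(s)\ge\ell^m/4$. Since $K_0<3400\lambda$, we have $s\ge d/2$. Apply Step 1 with $t=1$ and $a=a_0$. On $\mathcal E$, (8) gives $\big||Y|^2-d\big|\le K_*$. Moreover,
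$$|Y|^2=(\sqrt s+N/\sqrt d)^2+(|G|^2-N^2)/d,$$
and the two terms are independent. For $|N|\le\sqrt{2a_0}\le\sqrt{sd}/2$, the derivative of the first term in $N$ is at least $\sqrt{s/d}\ge2^{-1/2}$. So the law of $|Y|^2$ restricted to $\mathcal E$ has density at most one, and (9) yields
$$\int_{d-K_*}^{d+K_*}\phi(s')\,ds'\ge\ell^{m+1}/8.$$
Finally,
$$D_F(0,r)=\frac d{2r^2}\int_0^{r^2}\phi(s')\Big(\frac{s'}{r^2}\Big)^{d/2-1}ds'\ \ge\ \frac13\Big(\frac{d-K_*}{d+K_*}\Big)^{d/2}\frac{\ell^{m+1}}8\ \ge\ \frac{e^{-2K_*}\ell^{m+1}}{24}\ \ge\ \ell^{m+C}.\qquad∎$$

## Appendix C. Proof of the upper bound in Theorem 4.1

By Lemma 3.2(a), it suffices to construct an $\ell$-thick set $F$ containing $0$ with $D_F(0,\sqrt d)\le C(\ell)\,\ell^{\log_2\log d}$.

### C.1 The construction

Fix $\varepsilon_0>0$, sufficiently small in terms of $\ell$ alone. If $\ell<1/2$, we require in particular that $\ell+\varepsilon_0\le1/2$. Put $p_1=1$ and, for $j\ge1$,
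$$\varepsilon_j=\varepsilon_0(\ell/2)^j,\quad h_j=1-\ell-\varepsilon_j,\quad q_j=p_j\varepsilon_j^{-5},\quad \tau_j=p_j^2\varepsilon_j^{-14},\quad p_{j+1}=\tau_j\varepsilon_{j+1}^{-50}.$$
Since $\log\tau_{j+1}=2\log\tau_j+114\log(1/\varepsilon_{j+1})$, we have $\log\tau_j\le C(\ell)2^j$.

We may assume that $d\ge8\tau_1$, since smaller dimensions are covered by enlarging $C(\ell)$. Let $m$ be the largest index with $\tau_m\le d/8$. Then
$$m\ge\log_2\log d-C(\ell),\qquad p_j\le q_j\le\sqrt d,\qquad 1/d\le\varepsilon_j^{14}\quad(j\le m).\tag{11}$$

Let $\psi(s)$ be the distance from $s$ to $\mathbb Z$. For $x\in\mathbb R^d$, write
$$u_1=\sqrt{d+2}\,x_1,\qquad u_2=\sqrt{d+2}\,x_2,\qquad v=(|x|^2-d)/2.$$
Define $\chi_j(s)=\varepsilon_js^2+\varepsilon_j^{-1}(|s|-\tfrac12+2\varepsilon_j)_+$ and
$$f_j(x)=\psi(u_1/p_j)+\chi_j\big(\psi(u_2/q_j)\big)+(|v|/\tau_j-1)_+-h_j/2.$$
The first term produces parallel slots, and the third confines them to a shell. The second bends their walls slightly, which is needed only when $\ell=1/2$. From the definition,
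$$f_j\le0\ \Longrightarrow\ \psi(u_1/p_j)\le\tfrac{h_j}2,\quad \psi(u_2/q_j)\le\tfrac12-\varepsilon_j,\quad |v|\le2\tau_j,\tag{12}$$
$$\psi(u_1/p_j)<\tfrac{h_j}2-\tfrac{\varepsilon_j}4,\quad \psi(u_2/q_j)\le\tfrac12-2\varepsilon_j,\quad |v|\le\tau_j\ \Longrightarrow\ f_j<0.\tag{13}$$

Let $I_j=\{u\in\mathbb R:\psi(u/p_j)\le h_j/2\}$. A *$j$-cell* is an interval $[(k-\frac12)p_j,(k+\frac12)p_j]$ with $k\in\mathbb Z$. Declare all $m$-cells *active*. For $j<m$, a $j$-cell is active if it lies in an active $(j+1)$-cell and is at distance at least $\varepsilon_{j+1}p_{j+1}$ from $I_{j+1}$. Let $A_j$ be the union of the active $j$-cells. Then $A_1\subset\dots\subset A_m=\mathbb R$, and
$$\operatorname{dist}(A_i,I_j)\ge\varepsilon_jp_j\qquad(i<j).\tag{14}$$
Finally, put
$$H_j=\{x:f_j(x)<0,\ u_1(x)\in A_j\},\qquad F=\mathbb R^d\setminus(H_1\cup\dots\cup H_m).$$
Where $f_j<0$, the coordinate $u_1$ is interior to its $j$-cell. So each $H_j$ is open and $F$ is closed. Also $0\in F$, because $|v(0)|=d/2>2\tau_m$.

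### C.2 Four elementary estimates

Let $Z$ be uniform on $\mathrm B(0,1)$ and $\xi=\sqrt{d+2}\,Z$. The covariance of $\xi$ is the identity, and $\mathbb E\xi_2^4\le3$. For $X=y+\rho Z$,
$$u_k(X)=u_k(y)+\rho\xi_k\quad(k=1,2),\qquad v(X)=v(y)+\rho\langle y,Z\rangle+\rho^2|Z|^2/2.$$

**(E1)** The law of $\xi_1$ is within total variation distance $8/(d-2)$ of $N(0,1)$. This is the bound of Diaconis and Freedman [8] for one coordinate of a uniform point on the sphere of radius $\sqrt{d+2}$ in $\mathbb R^{d+2}$.

**(E2)** For $t>0$ and $\alpha,\beta\in[0,1/2]$,
$$\mathbb P\big(t\xi_1\in[-\alpha,\beta]+\mathbb Z\big)\ge\alpha+\beta-C/d.$$
For $t\ge1$, the law of $t\xi_1$ modulo one is within $C(e^{-t^2}+1/d)$ of the uniform law.

By (E1), we may replace $\xi_1$ by a standard normal variable. The density modulo one is then
$$\sum_{k\in\mathbb Z}e^{-2\pi^2k^2t^2}\cos(2\pi ks),$$
which gives the second assertion. By Jacobi's triple product, this even function is non-increasing on $[0,1/2]$, which gives the first.

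**(E3)** If $|y|^2\ge d/2$, then $\mathbb P(|v(X)|\le2\tau)\le C\tau/\rho$ for all $\tau>0$.

Indeed, given $|Z|$, the density of $\langle y,Z\rangle$ is at most $C\sqrt d/(|y||Z|)$, and $\mathbb E|Z|^{-1}\le2$.

**(E4)** Given $\xi'=(\xi_2,\dots,\xi_d)$, the variable $\xi_1$ is uniform on an interval $[-R,R]$. We have $\mathbb ER^2=3$. Also $\mathbb ER^{-1}\le1$, since $\mathbb ER^{-1}$ is twice the density of $\xi_1$ at zero. Consequently, for $|w|\le1/2$, $t,\delta>0$ and $a,b\in\mathbb R$,
$$\mathbb P\big(|\psi(a+t\xi_1)+t\langle w,\xi\rangle-b|\le\delta\big)\le8\delta+4\delta/t.$$

Indeed, the expression inside the absolute value is piecewise linear in $\xi_1\in[-R,R]$. It has at most $4Rt+2$ pieces, each with slope at least $t/2$ in absolute value. So the conditional probability is at most $8\delta+4\delta/(tR)$.

### C.3 The set $F$ is $\ell$-thick

**Lemma C.1.** *Let $i\le m$, $f_i(y)=0$ and $X=y+tp_iZ$, with $0<t\le1/\varepsilon_i$. Then*
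$$\mathbb P(f_i(X)<0)\le1-\ell-\varepsilon_i^{12}t.$$

*Proof.* We drop the index $i$. Since $f$ is even in $x_1$, we may assume by (12) that $u_1(y)/p\in a+\mathbb Z$ with $0\le a\le h/2$. Let $k$ be the integer nearest to $u_2(y)/q$, and put
$$s=u_2/q-k,\qquad g(s,v)=\chi(s)+(|v|/\tau-1)_+-h/2.$$
Then $f=\psi(u_1/p)+g(s,v)$ wherever $|s|\le1/2$. We have $s(X)=s(y)+t\varepsilon^5\xi_2$, and $|s(y)|\le1/2-\varepsilon$ by (12). Therefore
$$\mathbb P(|s(X)|>1/2)\le3t^4\varepsilon^{16}\le3\varepsilon^{13}t.$$

The function $g-\varepsilon s^2$ is convex. At $(s(y),v(y))$, the function $g$ equals $-a$ and has a subgradient $(g_s,g_v)$ with $|g_s|\le2/\varepsilon$ and $|g_v|\le1/\tau$. It follows that
$$g(s(X),v(X))\ge-a+t\langle w,\xi\rangle+\varepsilon^{11}t^2\xi_2^2-\beta,$$
where
$$\beta=\varepsilon^{14}t^2,\qquad w=g_s\varepsilon^5e_2+\frac{g_v\,p\,y}{\sqrt{d+2}}.$$
By (12), $|y|^2\le3d/2$, so $|w|\le4\varepsilon^4$. Define
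$$V(\xi)=\psi(a+t\xi_1)-a+t\langle w,\xi\rangle,\qquad \mathcal H=\{\xi:V(\xi)+\varepsilon^{11}t^2\xi_2^2<\beta\}.$$
We have shown that
$$\mathbb P(f(X)<0)\le\mathbb P(\xi\in\mathcal H)+3\varepsilon^{13}t.\tag{15}$$

*The case $\ell<1/2$.* Put $\delta=\varepsilon^2\min(t,1)\ge\varepsilon^3t$. Then $\beta\le\delta/2$, and Chebyshev's inequality gives $\mathbb P(t|\langle w,\xi\rangle|>\delta/2)\le64\varepsilon^2$. Using also (E4) with $w=0$,
$$\mathbb P(\xi\in\mathcal H)\le\mathbb P(\psi(a+t\xi_1)<a+\delta)+64\varepsilon^2\le\mathbb P(\psi(a+t\xi_1)<a)+76\varepsilon^2.$$
Since $2a\le h$, we have $\psi(a+t\xi_1)\ge a$ whenever $t\xi_1\in[0,\ell+\varepsilon]+\mathbb Z$. By (E2), (11) and (15),
$$\mathbb P(f(X)<0)\le1-\ell-\varepsilon+C\varepsilon^2.$$
This suffices, because $\varepsilon^{12}t\le\varepsilon^{11}$.

*The case $\ell=1/2$.* Now $a\le1/4$. By the symmetry of $\xi$,
$$2\,\mathbb P(\xi\in\mathcal H)=1+\mathbb P(\xi\in\mathcal H,\,-\xi\in\mathcal H)-\mathbb P(\xi\notin\mathcal H,\,-\xi\notin\mathcal H).\tag{16}$$
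The triangle inequality in $\mathbb R/\mathbb Z$ gives $\psi(a+t\xi_1)+\psi(a-t\xi_1)\ge\psi(2a)=2a$. Thus $V(\xi)+V(-\xi)\ge0$. If both $\pm\xi\in\mathcal H$, it follows that $|V(\xi)|<\beta$. By (E4), this has probability at most $12\varepsilon^{13}t$.

On the other hand, if $|t\xi_1|\le1/4$, then $\psi(a\pm t\xi_1)\ge a\pm t\xi_1$, and so $V(\pm\xi)\ge-t|\xi_1+\langle w,\xi\rangle|$. Hence both $\pm\xi\notin\mathcal H$ whenever
$$|t\xi_1|\le1/4,\qquad|\xi_2|\ge1,\qquad|\xi_1+\langle w,\xi\rangle|\le\varepsilon^{11}t/2.\tag{17}$$
Write $w=(w_1,w')$, and consider the event, determined by $\xi'$,
$$\big\{|\xi_2|\ge1,\ |\langle w',\xi'\rangle|\le\varepsilon^2,\ 1/10\le R\le6\big\}.$$
By (E1) and the moment bounds in (E4), its probability is at least $0.3-16\varepsilon^4-1/10-1/12\ge1/10$.

On this event, the last condition in (17) defines an interval of values of $\xi_1$ of length at least $\varepsilon^{11}t/2$. The interval lies in $[-4\varepsilon^2,4\varepsilon^2]$, and $4\varepsilon^2\le\min(R,1/(4t))$. So (17) has probability at least $\varepsilon^{11}t/240$. By (15) and (16),
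$$\mathbb P(f(X)<0)\le\tfrac12-\varepsilon^{11}t/480+9\varepsilon^{13}t\le\tfrac12-\varepsilon^{12}t.\qquad∎$$

**Lemma C.2.** *The set $F$ is $\ell$-thick.*

*Proof.* Let $y\in\partial F$. Then $y\in\overline{H_i}\setminus H_i$ for some $i$. Hence $f_i(y)=0$, $u_1(y)\in A_i\cap I_i$ and $|y|^2\ge d/2$. Let $X=y+\rho Z$. We must show that $\mathbb P(X\in\bigcup_kH_k)\le1-\ell$.

Points of $H_k$ satisfy $u_1\in A_k\cap I_k$ and $|v|\le2\tau_k$, and the sequences $\varepsilon_kp_k$ and $\tau_k$ increase. So (14), Chebyshev's inequality and (E3) give, for $i\le j\le m$,
$$\mathbb P\Big(X\in\bigcup_{k>j}H_k\Big)\le\Big(\frac\rho{\varepsilon_{j+1}p_{j+1}}\Big)^2,\tag{18}$$
$$\mathbb P\Big(X\in\bigcup_{k<i}H_k\Big)\le\Big(\frac\rho{\varepsilon_ip_i}\Big)^2,\qquad \mathbb P\Big(X\in\bigcup_{k<j}H_k\Big)\le C\,\frac{\varepsilon_j^{50}p_j}\rho.\tag{19}$$

*Small radii.* Suppose that $t=\rho/p_i\le1/\varepsilon_i$. Since $\varepsilon_{i+1}p_{i+1}\ge p_i\varepsilon_i^{-14}$, (18) bounds the contribution of the indices $k>i$ by $\varepsilon_i^{28}t^2\le\varepsilon_i^{13}t$. For the indices $k<i$, use the first bound in (19) if $t\le\varepsilon_i^{15}$, and the second otherwise. In both cases the contribution is at most $C\varepsilon_i^{13}t$. By Lemma C.1, the total is at most
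$$1-\ell-\varepsilon_i^{12}t+C\varepsilon_i^{13}t\le1-\ell.$$

*Large radii.* Suppose that $\rho>p_i/\varepsilon_i$. Let $j$ be the largest index in $\{i,\dots,m\}$ with $\rho\ge\varepsilon_j^2p_j$. By (18) and (19), the indices $k\ne j$ contribute at most $C\varepsilon_j^2$. We claim that
$$\mathbb P(X\in H_j)\le\mathbb P(u_1(X)\in I_j)\le h_j+C\varepsilon_j^2.$$

If $j=i$, this follows from the second part of (E2). If $j>i$, the point $u_1(y)/p_j$ lies in a component of the complement of $I_j/p_j$, an interval of length $\ell+\varepsilon_j$. By (14), its distances $\alpha,\beta$ to the two endpoints are at least $\varepsilon_j$, and hence at most $\ell\le1/2$. The first part of (E2) then applies, with $\alpha+\beta=1-h_j$.

The total is at most $1-\ell-\varepsilon_j+C\varepsilon_j^2\le1-\ell$. ∎

### C.4 The density at the origin

**Lemma C.3.** $D_F(0,\sqrt d)\le C(\ell)\,\ell^m$.

*Proof.* For $2\le j\le m$, let
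$$E_j=\{u\in A_j\setminus A_{j-1}:\ \psi(u/p_j)\ge h_j/2-\varepsilon_j/4\}.$$
In an active $j$-cell, the set $A_{j-1}$ occupies a proportion at most $\ell+\varepsilon_j$. The points of the cell at distance at least $\varepsilon_jp_j$ from $I_j$ form two intervals. Each is covered by active $(j-1)$-cells, except for a length of at most $2p_{j-1}$. So $E_j$ occupies a proportion at most
$$\varepsilon_j/2+2\varepsilon_j+4p_{j-1}/p_j\le3\varepsilon_j.$$
Since $\sum_{k\ge1}\varepsilon_k/\ell\le1$, the proportions of $A_j$ and $E_j$ in any $m$-cell are at most $C\ell^{m-j}$ and $C\varepsilon_j\ell^{m-j}$, respectively.

Let $X$ be uniform on $\mathrm B(0,\sqrt d)$, and fix $i\le m$. Condition on a value of $|X|$ with $|v(X)|\le\tau_i$, so that $|X|^2\ge3d/4$. The first two coordinates of $X/|X|$ have density
$$\frac{d-2}{2\pi}(1-|z|^2)_+^{(d-4)/2}\le\frac d{2\pi}\,e^{-d|z|^2/4}.$$
Hence the conditional density of $(u_1(X),u_2(X))$ is at most twice that of two independent $N(0,\sigma^2)$ variables, where $\sigma^2=2|X|^2(d+2)/d\ge d$.

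If a set occupies a proportion at most $\theta$ of every cell of a grid with mesh at most $\sigma$, then its $N(0,\sigma^2)$ measure is at most $2\theta$. This follows by comparison with the upper Riemann sum of the density. By (11), it applies to the meshes $p_m$ and $q_j$.

Suppose that $X\in F$ and $u_1(X)\notin A_i$. Then $u_1(X)\in A_j\setminus A_{j-1}$ for some $j>i$, and $f_j(X)\ge0$. By (13), one of the following holds:

- $u_1(X)\in E_j$;
- $u_1(X)\in A_j$ and $\psi(u_2(X)/q_j)>\frac12-2\varepsilon_j$.

Each of these events has conditional probability at most $C\varepsilon_j\ell^{m-j}\le C2^{-j}\ell^m$. The event $u_1(X)\in A_i$ has conditional probability at most $C\ell^{m-i}$. Summing over $j$, the conditional probability of $X\in F$ is at most $C\ell^{m-i}$.

Finally, $\mathbb P(|v(X)|>\tau)=(1-2\tau/d)_+^{d/2}\le e^{-\tau}$. Put $\tau_0=0$, and note that $\tau_j\ge4^j$ for $j\ge1$. Then
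$$D_F(0,\sqrt d)\le C\sum_{i=1}^me^{-\tau_{i-1}}\ell^{m-i}+e^{-\tau_m}\le C(\ell)\,\ell^m.\qquad∎$$

Lemmas C.2 and C.3, together with (11) and Lemma 3.2(a), prove the upper bound in Theorem 4.1.
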